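\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\range}{range}

\title{A short convergence proof for averaging block\\ nonlinear Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of the averaging block nonlinear Kaczmarz methods of Xiao and Yin is derived from one scalar inequality, which covers the constant and the adaptive stepsize together. Linear convergence is proved under their hypotheses, and the constant $1+\eta^2$ in their rate estimate is improved to $1-\eta^2$. The estimate needs one correction. When the smallest nonzero singular value of the block is used, it is false as printed, even for linear systems. It is proved here for the component of the error in the row space of the block, and hence as printed whenever the block has full column rank.
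\end{abstract}

\noindent\textbf{Keywords.} Nonlinear equations, Block Kaczmarz method, Tangential cone condition, Convergence rate.

\section{Introduction}

Let $F=(F_1,\dots,F_m)^T$ be a differentiable function of $x\in\mathbb{R}^n$ with Jacobian matrix $F'(x)$, and consider the system
\begin{equation}\label{sys}
F(x)=0.
\end{equation}

The nonlinear Kaczmarz method \cite{WLBG} solves \eqref{sys} by projecting onto one linearized equation at a time. Its block versions \cite{ZLT,ZWZ} treat several equations at once, at the price of a pseudoinverse. Xiao and Yin \cite{XY} avoided the pseudoinverse by averaging the single projections, as Necoara \cite{N} had done for linear systems. Their main result asserts convergence, with an explicit factor, for a constant and for an adaptive stepsize \cite[Theorems 3.1 and 3.2]{XY}. The adaptive method without relaxation had been analyzed by Lv, Bao, Xing and Li \cite{LBXL}. Extensions with Bregman distances and with momentum were given in \cite{XGY} and \cite{DWZ}, respectively.

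The proofs in \cite{LBXL,XY,XGY} have two stages. First, as in the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS}, a Taylor remainder is split off and estimated, which bounds the decrease of the error in terms of the nonlinear residual. In \cite{XY,XGY} this is done once for each stepsize. Second, the residual is converted back into the error. For this, \cite{LBXL,XY} use the inequality
\begin{equation}\label{old}
\|F_{\mathcal I}(x)-F_{\mathcal I}(y)\|_2^2\ge\frac{1}{1+\eta^2}\|F'_{\mathcal I}(x)(x-y)\|_2^2
\end{equation}
from \cite[Lemma 4]{ZLT}, where $\mathcal I$ is a set of rows and $\eta$ is the constant of the tangential cone condition.

However, \eqref{old} is false in general (Section \ref{scalar}). It is valid with $(1+\eta)^2$ in place of $1+\eta^2$, as stated in \cite[Lemma 3.2]{XGY}, but then the two stages do not reach the constant claimed in \cite{XY}. In this note both stages are replaced by one substitution. Each entry of the residual is written as a multiple $s_i$ of its linearization. For a relaxation parameter $\lambda$, it then suffices to bound the product $\lambda s_i(2-\lambda s_i)$ factor by factor. This gives a better constant than the one claimed, for both stepsizes at once, and uses no result from the literature.

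The statement in \cite{XY} also needs a correction that no proof can avoid. Its rate estimate can fail when the error is not in the row space of the selected block (Section \ref{diagonal}). Theorem \ref{main} below proves the convergence assertion in full. It proves the printed estimate whenever the error lies in that row space, and a corrected estimate at every step.

Section \ref{methods} recalls the methods and the statement of \cite{XY}. Section \ref{analysis} contains the proof. The two counterexamples are given in Section \ref{examples}, and Section \ref{conclusions} concludes.

\section{The averaging block nonlinear Kaczmarz methods}\label{methods}

This section fixes the hypotheses and puts the two methods into a common form. The basic hypothesis is the condition of \cite{HNS}, imposed on each equation as in \cite{HLS,WLBG}.

\begin{definition}
The function $F$ satisfies the \emph{local tangential cone condition} on $D\subseteq\mathbb{R}^n$ with constant $\eta\in[0,1)$ if, for all $x,y\in D$ and $1\le i\le m$,
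\begin{equation}\label{cone}
|F_i(x)-F_i(y)-\nabla F_i(x)^T(x-y)|\le\eta\,|F_i(x)-F_i(y)|.
\end{equation}
\end{definition}

Fix $\theta\in(0,1]$. The iteration stops if $F(x_k)=0$. Otherwise it selects the block
\begin{equation}\label{block}
\mathcal I_k=\Big\{i:\ |F_i(x_k)|^2\ge\theta\max_{1\le j\le m}|F_j(x_k)|^2\Big\}.
\end{equation}
Let $f_k=F_{\mathcal I_k}(x_k)$ and $J_k=F'_{\mathcal I_k}(x_k)$ consist of the corresponding rows of $F(x_k)$ and $F'(x_k)$. With the weights $\omega_k^{(i)}=\|\nabla F_i(x_k)\|_2^2/\|J_k\|_F^2$ used in both theorems of \cite{XY}, the update is
\[
x_{k+1}=x_k-\alpha_k\sum_{i\in\mathcal I_k}\omega_k^{(i)}\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|_2^2}\nabla F_i(x_k)
=x_k-\alpha_k\frac{J_k^Tf_k}{\|J_k\|_F^2}.
\]
There are two choices of $\alpha_k$.
\begin{itemize}
\item \emph{Constant stepsize:} $\alpha_k=\alpha$. Put $\lambda=\alpha$ and $L_k=\|J_k\|_F^2$. The update displayed in \cite[(3.3)]{XY} has $\|J_k\|_2^2$ in the denominator instead; for that variant put $L_k=\|J_k\|_2^2$.
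\item \emph{Adaptive stepsize:} $\alpha_k=\delta\|J_k\|_F^2\|f_k\|_2^2/\|J_k^Tf_k\|_2^2$, which is \cite[(2.5)]{XY} for these weights. Put $\lambda=\delta$ and $L_k=\|J_k^Tf_k\|_2^2/\|f_k\|_2^2$.
\end{itemize}
In every case,
\begin{equation}\label{step}
x_{k+1}=x_k-\frac{\lambda}{L_k}J_k^Tf_k,\qquad \|J_k^Tf_k\|_2^2\le L_k\|f_k\|_2^2.
\end{equation}
Let $\sigma_{\min}$ denote the smallest nonzero singular value. The condition number used in \cite{XY} is $\kappa_k=\|J_k\|_F/\sigma_{\min}(J_k)$ for the constant stepsize and $\kappa_k=\|J_k\|_2/\sigma_{\min}(J_k)$ for the adaptive one. Thus
\begin{equation}\label{size}
L_k\le\kappa_k^2\,\sigma_{\min}^2(J_k)\le\|F'(x_k)\|_F^2.
\end{equation}

Theorems 3.1 and 3.2 of \cite{XY} concern a function $F$ on a bounded closed set $D$ that has a zero $x_*\in D$ and satisfies \eqref{cone} with $\eta<1/2$. On $D$, its Jacobian is assumed to be continuous, of full column rank, and with row norms bounded below. Write $e_k=x_k-x_*$. The assertion is that, for $\alpha\in[1,2(1-\eta))$ or $\delta\in(0,2(1-\eta))$, the method converges and
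\begin{equation}\label{claim}
\|e_{k+1}\|_2^2\le\left(1-\frac{2(1-\eta)\lambda-\lambda^2}{(1+\eta^2)\kappa_k^2}\right)\|e_k\|_2^2.
\end{equation}
Only the following weaker hypotheses are needed here.

\begin{assumption}\label{ass}
The iterates lie in a set $D$ on which \eqref{cone} holds with $\eta<1$ and $\|F'(x)\|_F\le M$. There is $x_*\in D$ such that $F(x_*)=0$ and $F'(x_*)$ has full column rank.
\end{assumption}

\begin{remark}
Assumption \ref{ass} adds nothing to the hypotheses of \cite{XY}. If $F$ is given only on the compact set $D$, the iterates must lie in $D$ for the method to be defined, and $M$ exists by continuity. By Lemma \ref{decrease} and induction, the iterates do stay in $D$ whenever $D$ contains the ball $B=\{x:\|x-x_*\|_2\le\|e_0\|_2\}$. If instead $F$ is differentiable and satisfies \eqref{cone} on all of $\mathbb{R}^n$, as in \cite[Definition 2.1]{XY}, replace $D$ by $B$. Then $F'$ is bounded on $B$, because $F$ is continuous and $|\nabla F_i(x)^Tu|\le2|F_i(x)-F_i(x-u)|$ for every unit vector $u$.
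\end{remark}

\section{Convergence analysis}\label{analysis}

Both stepsizes are treated together in this section. Throughout, $0<\lambda<2(1-\eta)$ and
\[
\gamma=\frac{\lambda}{1+\eta}\left(2-\frac{\lambda}{1-\eta}\right)=\frac{2(1-\eta)\lambda-\lambda^2}{1-\eta^2}>0.
\]
The first result measures the progress made in one iteration.

\begin{lemma}\label{decrease}
Let \eqref{cone} hold on $D$, and let $x_k,x_*\in D$ with $F(x_*)=0\ne F(x_k)$. Then $L_k>0$ and
\begin{equation}\label{onestep}
\|e_{k+1}\|_2^2\le\|e_k\|_2^2-\frac{\gamma}{L_k}\|J_ke_k\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $v_i=\nabla F_i(x_k)^Te_k$, $i\in\mathcal I_k$, be the entries of $J_ke_k$. For these $i$ we have $F_i(x_k)\ne0$ by \eqref{block}, and \eqref{cone} at $(x_k,x_*)$ reads $|1-v_i/F_i(x_k)|\le\eta$. That is,
\[
F_i(x_k)=s_iv_i,\qquad \frac1{1+\eta}\le s_i\le\frac1{1-\eta}.
\]
Hence $f_k^TJ_ke_k=\sum_i s_iv_i^2>0$, so $J_k^Tf_k\neq0$ and $L_k>0$. Expanding the square and using \eqref{step},
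\[
L_k\big(\|e_k\|_2^2-\|e_{k+1}\|_2^2\big)
\ge2\lambda f_k^TJ_ke_k-\lambda^2\|f_k\|_2^2
=\sum_{i\in\mathcal I_k}\lambda s_i(2-\lambda s_i)\,v_i^2
\ge\gamma\sum_{i\in\mathcal I_k}v_i^2,
\]
since $\lambda s_i\ge\lambda/(1+\eta)>0$ and $2-\lambda s_i\ge2-\lambda/(1-\eta)>0$.
\end{proof}

It remains to bound $\|J_ke_k\|_2$ from below. Let $P_k$ be the orthogonal projector onto the row space $\range(J_k^T)$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. The averaging block nonlinear Kaczmarz method, with constant or adaptive stepsize and $0<\lambda<2(1-\eta)$, either stops at $x_*$ or converges linearly to $x_*$. At every step,
\begin{equation}\label{rate}
\|e_{k+1}\|_2^2\le\|e_k\|_2^2-\frac{2(1-\eta)\lambda-\lambda^2}{(1-\eta^2)\kappa_k^2}\,\|P_ke_k\|_2^2.
\end{equation}
In particular, \eqref{claim} holds, even with $1-\eta^2$ in place of $1+\eta^2$, whenever $e_k\in\range(J_k^T)$, and so whenever $J_k$ has full column rank.
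\end{theorem}

\begin{proof}
Since $\|J_ke_k\|_2=\|J_kP_ke_k\|_2\ge\sigma_{\min}(J_k)\|P_ke_k\|_2$, the estimate \eqref{rate} follows from \eqref{onestep} and \eqref{size}.

The block contains an entry of $F(x_k)$ of largest modulus. So \eqref{cone}, first at $(x_k,x_*)$ and then at $(x_*,x_k)$, gives
\[
\|J_ke_k\|_2\ge(1-\eta)\|F(x_k)\|_\infty\ge\frac{1-\eta}{1+\eta}\|F'(x_*)e_k\|_\infty\ge\mu\|e_k\|_2,
\]
where $\mu=(1-\eta)\sigma_{\min}(F'(x_*))/((1+\eta)\sqrt m)>0$. The last two inequalities hold also when $F(x_k)=0$, so the method can stop only at $x_*$. Otherwise \eqref{onestep} and $L_k\le M^2$ yield
\[
\|e_{k+1}\|_2^2\le\left(1-\frac{\gamma\mu^2}{M^2}\right)\|e_k\|_2^2,
\]
with a factor that is less than one and independent of $k$.
\end{proof}

\begin{remark}
Theorem \ref{main} makes \eqref{claim} valid at every step under either of two amendments.
\begin{itemize}
\item Replace $\sigma_{\min}(J_k)$ by $\min_{\|u\|_2=1}\|J_ku\|_2$, the quantity called $h_2$ in \cite{ZLT}. If $J_k$ has full column rank, nothing changes. Otherwise $1/\kappa_k$ becomes $0$, and \eqref{claim} says that the error does not increase, which follows from \eqref{rate}.
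\item Keep $\sigma_{\min}(J_k)$ and apply $P_k$ to the errors on both sides. Since $e_{k+1}-e_k\in\range(J_k^T)$, the estimate \eqref{rate} is equivalent to $\|P_ke_{k+1}\|_2^2\le(1-\gamma/\kappa_k^2)\|P_ke_k\|_2^2$.
\end{itemize}
The proofs in \cite{XY} use the condition $e_k\in\range(J_k^T)$ tacitly, when Lemma 3.2 of that paper is applied to $J_k^T$ and $e_k$.
\end{remark}

\begin{remark}
Several ingredients above are known. The expansion of the squared error under a cone condition goes back to \cite{HNS}. The two-sided comparison of the residual with its linearization is standard in norm form; see \cite{LS} and \cite[Lemma 3.2]{DWZ}. In \cite{LBXL}, the remainder is estimated entry by entry, and the greedy rule is used to pass from the block to the whole system, as in the second half of the proof of Theorem \ref{main}. Splitting the error along the row space of a block is familiar for linear problems; see, for instance, \cite{MT}. The simplification here is to eliminate the nonlinear residual through $F_i(x_k)=s_iv_i$. No remainder term then appears, and neither a block form of \eqref{cone} nor a conversion such as \eqref{old} is needed for \eqref{rate}.
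\end{remark}

\section{Examples}\label{examples}

The two examples in this section justify the corrections announced in the introduction. They are not used in the proof.

\subsection{Diagonal system problem}\label{diagonal}

Fix any $\eta\in[0,1/2)$, $\theta\in(0,1]$ and $\lambda\in(0,2(1-\eta))$. For $t>0$, let
\[
F(x)=\begin{pmatrix}1&0\\0&\sqrt\theta/(2t)\end{pmatrix}x,\qquad x_*=0,\qquad x_0=\begin{pmatrix}1\\t\end{pmatrix},
\]
and let $D$ be a closed ball about $0$ containing $x_0$. The map is linear and nonsingular, so it satisfies all hypotheses of \cite{XY}. Since $F(x_0)=(1,\sqrt\theta/2)^T$, the first block is $\mathcal I_0=\{1\}$. For both stepsizes, $J_0=(1,0)$ and $L_0=\kappa_0=1$. Therefore $x_1=(1-\lambda,t)^T$ and
\[
\frac{\|e_1\|_2^2}{\|e_0\|_2^2}=1-\frac{\lambda(2-\lambda)}{1+t^2}\longrightarrow1\qquad(t\to\infty).
\]
The factor in \eqref{claim} is less than one and does not depend on $t$, so \eqref{claim} fails for large $t$. The same holds for any factor less than one that depends only on $\eta,\theta,\lambda$ and $J_k$. On the other hand, $P_0e_0=(1,0)^T$, and for $\eta=0$ the estimate \eqref{rate} is an equality for every $t$.

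\subsection{Scalar equation problem}\label{scalar}

Let $F(x)=7x+\sin x$ on $\mathbb{R}$. Since $6\le F'\le8$, the mean value theorem gives
\[
|F(x)-F(y)-F'(x)(x-y)|\le2|x-y|\le\tfrac13|F(x)-F(y)|.
\]
Thus \eqref{cone} holds for every $\eta\in[1/3,1/2)$. At $x=2\pi$ and $y=0$,
\[
\frac{|F'(x)(x-y)|^2}{|F(x)-F(y)|^2}=\frac{(16\pi)^2}{(14\pi)^2}=\frac{64}{49}>\frac54>1+\eta^2,
\]
which contradicts \eqref{old}.

\section{Conclusions}\label{conclusions}

Under the componentwise tangential cone condition, an averaging block step acts on the error as a linear step in which the relaxation parameter of the $i$-th row is changed from $\lambda$ to $\lambda s_i$. A lower bound on $\lambda s_i(2-\lambda s_i)$ then yields linear convergence for both stepsizes, for all $\eta<1$ and $0<\lambda<2(1-\eta)$. It also yields the rate estimate of Xiao and Yin with $1-\eta^2$ in place of $1+\eta^2$. That estimate governs the part of the error in the row space of the block, and in general it cannot be extended to the whole error.

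\end{document}
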